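# A Short Convergence Proof for Compressed Zeroth-Order Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the convergence theorem for VFL-CZOFO, Theorem 5.2 of Wang et al. [8]. The theorem is taken in the form derived in their supplement: the explicit bound (57) and the rate $\mathcal O(d_h/\sqrt T)$ in (59). Our proof uses one decomposition of the update and one descent step. It needs no smoothed loss and no Lyapunov function.

The printed bound needs a correction. Its delay term has lost a factor $\tau$, and Section D.1 shows that it is false for long delays. We prove the corrected bound for every admissible step size, the printed bound unchanged whenever $L\eta\tau\le1/4$, and the rate. No numerical constant is increased.

## A Notation Table

Table 1: Notation. The constants $d,\mu,G,H$ are written $d_*,\mu_*,\mathbf G_*,H_*$ in [8].

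| Symbol | Meaning |
|---|---|
| **Model** | |
| $z=[w_0,\mathbf w]$, $\mathbf w=[w_1,\dots,w_M]$ | Parameters of the server and the $M$ clients |
| $\Phi_i(\mathbf w)=[h_m(w_m;x_{m,i})]_{m=1}^M$ | Embeddings of sample $i\in\{1,\dots,N\}$ |
| $F_i(w_0,h_1,\dots,h_M)$ | Loss of sample $i$ as a function of the embeddings |
| $f_i(z)=F_i(w_0,\Phi_i(\mathbf w))$, $f=\frac1N\sum_if_i$ | Sample loss and global loss |
| $d_m$, $d=\max_md_m$ | Embedding dimensions |
| $\mu_m$, $\mu=\max_m\mu_m$ | Finite-difference radii |
| **Iteration $t$** | |
| $m_t,\ i_t,\ \mathcal F_t$ | Active client, its sample, and the history before iteration $t$ |
| $\Pi_t$ | Projection onto the blocks $0$ and $m_t$ |
| $x_0,\ x_{\rm cl}$ | Server block and client blocks of a vector $x$ |
| $\lVert x\rVert_T=\big(\frac1T\sum_{t=0}^{T-1}\mathbb E\lVert x^t\rVert^2\big)^{1/2}$ | The $L^2$ norm of a random sequence $(x^t)$ |

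## B Assumptions

Assumptions B.1–B.3 are the usual conditions for non-convex stochastic gradient descent [6].

**Assumption B.1. Lower Bound:** $f^*=\inf f>-\infty$. We write $\Delta=\mathbb Ef(z^0)-f^*<\infty$.

**Assumption B.2. Lipschitz Gradient:** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption B.3. Server Variance:** $\frac1N\sum_i\|\nabla_{w_0}f_i(z)-\nabla_{w_0}f(z)\|^2\le\sigma_0^2$ for all $z$.

Assumptions B.4–B.5 concern the embeddings and go back to [2].

**Assumption B.4. Smoothness in the Embeddings:** Each of $\nabla_{w_0}F_i$ and $\nabla_{h_m}F_i$ is $H$-Lipschitz in $(h_1,\dots,h_M)$. We let $\ell$ be a common Lipschitz constant of the maps $h_m\mapsto\nabla_{h_m}F_i$.

This is the form in which [8, Lemma D.4] uses its Hessian bound. One may always take $\ell=H$. In [8, Eqs. 42–43] the role of $\ell$ is played by the block constants $L_m$. Accordingly, when comparing with [8], we read its largest smoothness constant as satisfying $L_*\ge\max\{L,\ell\}$.

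**Assumption B.5. Bounded Gradients:** $\|\nabla F_i\|\le G$, and the Jacobian of each $h_m(\cdot\,;x_{m,i})$ has spectral norm at most $G$.

Assumptions B.6–B.7 describe the asynchrony, following [3, 8].

**Assumption B.6. Independent Sampling:** $\mathbb P(m_t=m,\ i_t=i\mid\mathcal F_t)=p_m/N$, where $1/p_*:=\min_mp_m>0$.

**Assumption B.7. Bounded Delay:** The embedding of client $k$ used at iteration $t$ has age $\tau_k^t\le\tau$. The ages may depend on the history and on $(m_t,i_t)$.

## C Convergence Analysis

### C.1 The Update and Its Compression Errors

Fix $t$ and write $m=m_t$, $i=i_t$. Let $\tilde{\mathbf w}^t=[w_k^{t-\tau_k^t}]_{k=1}^M$, with $\mathbf w^s=\mathbf w^0$ for $s<0$. The active client sends a fresh embedding, so $\tau_m^t=0$. The server therefore works at the point
$$y=\big(w_0^t,\ \Phi_i(\tilde{\mathbf w}^t)+\epsilon^t\big),$$
where $\epsilon^t$ collects the forward compression errors.

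Next, $q\ge1$ directions $u_1,\dots,u_q$ are drawn. Conditionally on everything so far, each is uniform on the unit sphere of $\mathbb R^{d_m}$. They perturb the block $h_m$. With $J$ the Jacobian of $h_m(\cdot\,;x_{m,i})$ at $w_m^t$, the update is $z^{t+1}=z^t-\eta g^t$, where
$$g_0^t=\nabla_{w_0}F_i(y),\qquad g_m^t=J^\top\Big(\frac{d_m}{q\mu_m}\sum_{j=1}^q\big[F_i(y+\mu_mu_j)-F_i(y)\big]u_j+\gamma^t\Big).\tag{1}$$
All other blocks of $g^t$ are zero, and $\gamma^t$ is the backward compression error.

**Definition C.1. Compression Levels.** As in [8, Eqs. 36 and 43], $\mathcal E$ and $\Gamma$ are constants with $\mathbb E\|\epsilon^t\|^2\le\mathcal E$ and $\mathbb E\|\gamma^t\|^2\le\Gamma$ for all $t$. The errors may be biased.

### C.2 Theorem

Put
$$B=6(1+G^2)H^2\mathcal E+\mu^2\ell^2d^2G^2+12G^2\Gamma,\qquad V=3G^2\big(dG^2+\tfrac14\mu^2\ell^2d^2+\Gamma\big).$$

**Theorem C.2.** *Under Assumptions B.1–B.7, for $0<\eta\le\frac1{4L}$,*
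$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(z^t)\|^2\le p_*\Big[\frac{2\Delta}{\eta T}+2L\eta(\sigma_0^2+dG^4)+B+R\Big],\tag{2}$$
*where one may take*

*(a) $R=2L^2\eta^2\tau^2V$ in all cases;*

*(b) $R=6L\eta dG^4$ if $L\eta\tau\le\frac14$.*

Section C.7 derives the statements of [8] from (2).

### C.3 Lemma

The update is the true block gradient, plus a small error, plus centered noise.

**Lemma C.3. Decomposition.** *Let $a^t=\Pi_t\nabla f(z^t)$. Then $g^t=a^t+e^t+\xi^t$, where $\xi^t$ is $\mathcal F_{t+1}$-measurable and*
$$\mathbb E[\xi^t\mid\mathcal F_t,m_t]=0,\qquad\mathbb E\|\xi_0^t\|^2\le\sigma_0^2,\qquad\mathbb E\|\xi_{\rm cl}^t\|^2\le dG^4,\tag{3}$$
$$\|e\|_T^2\le2L^2\|\tilde{\mathbf w}-\mathbf w\|_T^2+B.\tag{4}$$
*Moreover, $\mathbb E\|g_{\rm cl}^t\|^2\le V$.*

*Proof:* Let $b=\nabla_{h_m}F_i(y)$ and $U=\frac{d_m}q\sum_ju_ju_j^\top$. By Assumption B.4, the $j$-th difference in (1) is within $\ell\mu_m^2/2$ of $\mu_m\langle b,u_j\rangle$. Hence
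$$g_m^t=J^\top(Ub+r+\gamma^t),\qquad\|r\|\le\tfrac12\mu\ell d.$$
Since $\mathbb E_u\,u_ju_j^\top=I/d_m$, we have $\mathbb E_uUb=b$. By convexity, $\mathbb E_u\|Ub\|^2\le d_m^2\,\mathbb E_u\langle b,u_1\rangle^2=d_m\|b\|^2$. As $\|J\|,\|b\|\le G$, this gives $\mathbb E\|g_{\rm cl}^t\|^2\le V$.

Placing vectors of the form $J^\top(\cdot)$ in block $m$, define
$$\xi^t=\Pi_t\big(\nabla f_i(z^t)-\nabla f(z^t)\big)+J^\top(Ub-b),$$
$$e^t=\big(\nabla_{w_0}F_i(y),\,J^\top b\big)-\Pi_t\nabla f_i(z^t)+J^\top(r+\gamma^t).$$
Then $g^t=a^t+e^t+\xi^t$.

The first summand of $\xi^t$ is centered by Assumption B.6. The second is centered given everything that precedes the directions, so the two are orthogonal in $L^2$. Their client blocks have second moments at most $G^4$ and $(d-1)G^4$, the former because $\|\nabla_{w_m}f_i\|\le G^2$. Together with Assumption B.3, this proves (3).

Because $\tilde w_m^t=w_m^t$, the chain rule shows that the pair $(\nabla_{w_0}F_i(y),J^\top b)$ becomes $\Pi_t\nabla f_i(w_0^t,\tilde{\mathbf w}^t)$ when $\epsilon^t$ is replaced by $0$. Assumptions B.2 and B.4 therefore give
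$$\|e^t\|\le L\|\tilde{\mathbf w}^t-\mathbf w^t\|+H\sqrt{1+G^2}\,\|\epsilon^t\|+\tfrac12\mu\ell dG+G\|\gamma^t\|.$$
Thus $\|e\|_T\le L\|\tilde{\mathbf w}-\mathbf w\|_T+\beta$, where $\beta=H\sqrt{(1+G^2)\mathcal E}+\frac12\mu\ell dG+G\sqrt\Gamma$. By Cauchy–Schwarz, $\beta^2\le(\frac16+\frac14+\frac1{12})B=B/2$, and (4) follows. □

### C.4 Bound One Round

Let $v^t=a^t+e^t$, so that $g^t=v^t+\xi^t$. Then
$$\begin{aligned}
\mathbb E\big[f(z^{t+1})-f(z^t)\big]
&\overset{1)}{\le}-\eta\,\mathbb E\langle a^t,g^t\rangle+\tfrac12L\eta^2\,\mathbb E\|g^t\|^2\\
&\overset{2)}{\le}-\eta\,\mathbb E\langle a^t,v^t\rangle+L\eta^2\,\mathbb E\|v^t\|^2+L\eta^2(\sigma_0^2+dG^4)\\
&\overset{3)}{\le}\tfrac\eta2\,\mathbb E\big[\|e^t\|^2-\|a^t\|^2-\tfrac12\|v^t\|^2\big]+L\eta^2(\sigma_0^2+dG^4),
\end{aligned}\tag{5}$$
where 1) uses Assumption B.2 and $g^t=\Pi_tg^t$, 2) uses (3) and $\|v+\xi\|^2\le2\|v\|^2+2\|\xi\|^2$, and 3) uses $2\langle a,v\rangle=\|a\|^2+\|v\|^2-\|e\|^2$ and $L\eta\le\frac14$.

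### C.5 Bound the Clients' Delay

We show that, in both cases of the theorem,
$$2L^2\|\tilde{\mathbf w}-\mathbf w\|_T^2\le\tfrac12\|v\|_T^2+R.\tag{6}$$
Extend $g,v,\xi$ by zero to negative times. For such a sequence $x$, let $(Sx)^t$ have client blocks $\sum_{j=1}^{\tau_k^t}x_k^{t-j}$, $k=1,\dots,M$. Then $\tilde{\mathbf w}-\mathbf w=\eta Sg$. The vector $(Sx)^t$ is a sum of coordinate projections of $x_{\rm cl}^{t-1},\dots,x_{\rm cl}^{t-\tau}$, so the triangle inequality gives
$$\|Sx\|_T\le\tau\|x_{\rm cl}\|_T.\tag{7}$$

**For (a),** take $x=g$ in (7) and use $\|g_{\rm cl}\|_T^2\le V$.

**For (b),** we use cancellation in the noise. Doob's inequality [5, Section 4.4] states that a square-integrable martingale $Y_0,\dots,Y_n$ in a Euclidean space satisfies $\mathbb E\max_j\|Y_j\|^2\le4\,\mathbb E\|Y_n\|^2$.

Fix $t$ and $k$. By (3), the sums $Y_j=\sum_{s=t-\tau}^{t-\tau+j-1}\xi_k^s$, $0\le j\le\tau$, form a martingale. Block $k$ of $(S\xi)^t$ is $Y_\tau-Y_{\tau-\tau_k^t}$. However the delay is chosen, its second moment is at most
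$$(1+2)^2\,\mathbb E\|Y_\tau\|^2=9\sum_{s=t-\tau}^{t-1}\mathbb E\|\xi_k^s\|^2.$$
Summing over $k$ gives $\|S\xi\|_T^2\le9\tau dG^4$. Applying (7) to $v$ and using $L\eta\tau\le\frac14$,
$$L\|\tilde{\mathbf w}-\mathbf w\|_T\le L\eta\tau\|v\|_T+3L\eta\sqrt{\tau d}\,G^2\le\tfrac14\|v\|_T+\tfrac32\sqrt{L\eta d}\,G^2.$$
Now (6) follows from $\frac12X^2+6Z^2-2(\frac14X+\frac32Z)^2=\frac38(X-2Z)^2\ge0$.

### C.6 Bound the Gradient

We conclude with
$$\begin{aligned}
\frac1{p_*T}\sum_{t=0}^{T-1}\mathbb E\|\nabla f(z^t)\|^2\overset{1)}{\le}\|a\|_T^2
&\overset{2)}{\le}\frac{2\Delta}{\eta T}+2L\eta(\sigma_0^2+dG^4)+\|e\|_T^2-\tfrac12\|v\|_T^2\\
&\overset{3)}{\le}\frac{2\Delta}{\eta T}+2L\eta(\sigma_0^2+dG^4)+B+R,
\end{aligned}$$
where 1) holds because, given $\mathcal F_t$, the projection $\Pi_t$ keeps each block with probability at least $1/p_*$, 2) sums (5) over $t$ and uses Assumption B.1, and 3) combines (4) and (6). This proves Theorem C.2. ■

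### C.7 Recover the Published Bound and Rate

For $\eta\le1/(4L_*)$, the bound [8, Eq. 57] reads
$$\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(z^t)\|^2\le p_*\Big[&\frac{4\Delta}{\eta T}+\eta\big(8LdG^4+2\mu^2L_*^3d^2G^2+4L\sigma_0^2\big)\\
&+\mu^2L_*^2d^2G^2+(6+16G^2)H^2\mathcal E+17G^2\Gamma+D\Big],
\end{aligned}\tag{8}$$
with $D$ equal to
$$D_{\rm print}=\eta^2\tau\big(28dG^4+7\mu^2L_*^4d^2G^2+14L_*^2G^2\Gamma\big).$$
Two factors are dropped in its derivation. A factor $\tau$ disappears in the last inequality of [8, Eq. 47], and a factor $L_*^2$ disappears from the first summand in step 3) of [8, Eq. 57]. Restoring them gives
$$D_{\rm corr}=\eta^2\tau^2L_*^2\big(28dG^4+7\mu^2L_*^2d^2G^2+14G^2\Gamma\big).$$

**Corollary C.4.** *Under Assumptions B.1–B.7, let $\eta\le1/(4L_*)$.*

1. *Inequality (8) holds with $D=D_{\rm corr}$.*
2. *If $L\eta\tau\le\frac14$, then (8) holds with $D=0$, and hence with $D=D_{\rm print}$.*
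3. *Let $\eta=\mu=1/\sqrt T$ and $\mathcal E,\Gamma=\mathcal O(1/\sqrt T)$. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(z^t)\|^2=\mathcal O\Big(\frac d{\sqrt T}\Big).$$
*For $T\ge16L^2\tau^2$, the implied constant depends on neither $d$ nor $\tau$.*

*Proof:* Items 1 and 2 follow from cases (a) and (b) of (2) by comparing terms, since $L,\ell\le L_*$. For item 3, case (b) gives $\mathcal O(d/\sqrt T+d^2/T)$, which suffices when $d\le\sqrt T$. When $d>\sqrt T$, use $\|\nabla f\|\le G\max\{1,G\}$, which follows from Assumption B.5. ■

## D Extra Results and Comparison

Sections D.1 and D.2 use the *table rule* of [8, Section D.1]. The server stores one embedding for each pair $(m,i)$, initially computed from $\mathbf w^0$, and overwrites it exactly when that pair is drawn.

### D.1 The Correction Is Necessary

**Proposition D.1.** *Inequality (8) with $D=D_{\rm print}$ can fail under the assumptions of [8], even without compression. It still fails if $\tau$ in $D_{\rm print}$ is replaced by $\tau^\alpha$ for any $\alpha<2$ and the right side is multiplied by any constant.*

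*Proof:* Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(s)=\min\{1,(3-|s|)_+\}$. Then $\varphi\ge0$, $|\varphi'|\le\frac52$, and $\varphi(s)=s^2/2$ on $[-2,2]$.

Take two clients with $p_1=p_2=\frac12$, scalar embeddings $h_m=w_m$, and $F_i=\varphi(h_1+h_2)$ for every $i$. Start at $w_1=w_2=\frac12$, with $q=1$ and no compression. We may take
$$L=L_*=H=p_*=2,\quad G=4,\quad d=\ell=1,\quad\Delta=\tfrac12,\quad\sigma_0=\mathcal E=\Gamma=0.$$
Fix an integer $K>5$. For $n\ge8$, set $\eta=\mu=1/n$, $T=\tau=Kn$ and $N=T^3$. Every delay is then at most $\tau$.

Consider the event that all $T$ sample indices are distinct and that each client is active at least $2n$ times in the first $5n$ iterations. Its probability tends to $1$ as $n\to\infty$, by a union bound and the law of large numbers.

On this event, the stored embedding of the inactive client is always $\frac12$. So client $m$ sees the argument $s_m=w_m+\frac12$, which starts at $1$. While $|s_m|\le1+\mu/2$, update (1) reads
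$$s_m\leftarrow(1-\eta)s_m-\eta\mu u/2,\qquad u=\pm1.$$
By induction, $|s_m-(1-\eta)^k|\le\mu/2$ after $k$ activations. For $t\ge5n$ this gives $|s_m|\le e^{-2}+\frac1{16}<\frac14$. Hence $w_1+w_2=s_1+s_2-1\in[-\frac32,-\frac12]$, and $\|\nabla f(z^t)\|^2=2(w_1+w_2)^2\ge\frac12$.

As $n\to\infty$, the left side of (8) has lower limit at least $\frac12(1-5/K)$. The right side tends to $4/K$, because $\eta^2\tau^\alpha\to0$. For $K=20$ these numbers are $\frac38$ and $\frac15$. A larger $K$ defeats any constant factor. ■

### D.2 The Table Rule Without a Delay Bound

Under the table rule, an entry can stay untouched for arbitrarily long. Assumption B.7 with $\tau$ independent of $T$ therefore calls for forced refreshes, as in [3]. Our proof also works without them.

**Proposition D.2.** *Under the table rule and Assumptions B.1–B.6, Theorem C.2(a) holds with $2Np_*$ in place of $\tau$.*

*Proof:* Only Section C.5 used Assumption B.7. Let $I_{s,t}$ indicate that the pair $(m_s,i_t)$ is drawn at none of the times $s+1,\dots,t$. Then $\tilde{\mathbf w}^t-\mathbf w^t=\eta\sum_{s<t}I_{s,t}\,g_{\rm cl}^s$. With $\lambda=1/(Np_*)$, Assumption B.6 gives $\mathbb E[I_{s,t}\mid\mathcal F_{s+1},i_t]\le(1-\lambda)^{t-s-1}$. Since $g^s$ is $\mathcal F_{s+1}$-measurable, the triangle inequality yields
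$$\|\tilde{\mathbf w}-\mathbf w\|_T\le\eta\sqrt V\sum_{j\ge0}(1-\lambda)^{j/2}\le2Np_*\,\eta\sqrt V.$$
This gives (6) with $2Np_*$ in place of $\tau$. ■

### D.3 Comparing with Earlier Analyses

**Proofs for VFL.** The proof in [8] imports a lemma on the smoothed loss and proves a separate compression lemma. It then estimates four descent terms one by one, recombines the blocks, and builds a Lyapunov function with $\tau$ recursively chosen weights. Such Lyapunov functions also appear in [3, 11], and smoothed losses in [10, 11].

Here the server and the client are treated in one step, and a single vector $e^t$ carries the delay, both compressions and the finite-difference remainder. The triangle inequality (7) replaces the Lyapunov function. The corrected theorem thus needs only the quadratic Taylor bound and elementary norm inequalities. Doob's inequality is used only for the delay-free bound in case (b).

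**Sources of the ideas.** The ingredients are known, and our contribution is their combination and the counterexample.

- The descent scheme is that of Ghadimi and Lan [6], with the split into bias and noise used by Ajalloeian and Stich [1].
- Comparing the two-point estimator directly with a directional derivative follows Duchi et al. [4].
- Splitting the delay into drift and noise, and absorbing the drift in the negative term of the descent inequality, follows Lian et al. [7]. We add the maximal inequality because the delays here can depend on the noise.
- A step size of order $1/(L\tau)$, and convergence under delays with geometric tails, appear for first-order VFL in [3].
- A delay term of order $\eta^2\tau^2$ appears for a related uncompressed algorithm in [9].

The theorems of [1] and [7] do not apply directly, since the bias model of [1] excludes delays and [7] assumes an unbiased oracle.

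## References

[1] Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. *arXiv:2008.00051*, 2020.

[2] Timothy J. Castiglia, Anirban Das, Shiqiang Wang, and Stacy Patterson. Compressed-VFL: Communication-efficient learning with vertically partitioned data. In *International Conference on Machine Learning*, pages 2738–2766, 2022.

[3] Tianyi Chen, Xiao Jin, Yuejiao Sun, and Wotao Yin. VAFL: a method of vertical asynchronous federated learning. *arXiv:2007.06081*, 2020.

[4] John C. Duchi, Michael I. Jordan, Martin J. Wainwright, and Andre Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Transactions on Information Theory*, 61(5):2788–2806, 2015.

[5] Rick Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

[6] Saeed Ghadimi and Guanghui Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

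[7] Xiangru Lian, Yijun Huang, Yuncheng Li, and Ji Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. *Advances in Neural Information Processing Systems*, 28, 2015.

[8] Ganyu Wang, Bin Gu, Qingsong Zhang, Xiang Li, Boyu Wang, and Charles X. Ling. A unified solution for privacy and communication efficiency in vertical federated learning. *Advances in Neural Information Processing Systems*, 36, 2023. Equation, lemma and section numbers refer to the supplemental material.

[9] Ganyu Wang, Qingsong Zhang, Xiang Li, Boyu Wang, Bin Gu, and Charles Ling. Secure and fast asynchronous vertical federated learning via cascaded hybrid optimization. *arXiv:2306.16077*, 2023.

[10] Jianing Zhang, Evan Chen, Dong-Jun Han, Chaoyue Liu, and Christopher G. Brinton. Communication-efficient and differentially private vertical federated learning with zeroth-order optimization. *arXiv:2502.20565*, 2025.

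[11] Qingsong Zhang, Bin Gu, Zhiyuan Dang, Cheng Deng, and Heng Huang. Desirable companion for vertical federated learning: New zeroth-order gradient based algorithm. In *ACM International Conference on Information & Knowledge Management*, pages 2598–2607, 2021.
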